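# Stochastic Approximation with Freezing Markov Noise: Convergence rates and the cube-root law of regret matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation algorithms with Markov noise update a parameter using samples from a chain that the parameter itself controls. Their convergence is understood even when this chain has many stationary distributions, but the standard rate theory needs it to mix. We prove convergence rates with no ergodicity assumption. The chain may be reducible, and it may stop moving at the limit. We assume instead that the transition probabilities out of unoccupied states decay at a bounded relative speed.

As an application, we determine the convergence exponent of the Hart–Mas-Colell regret-matching procedure for correlated equilibrium. In every finite game its regrets are almost surely $O((\log n/n)^{1/3})$, and the expected sum of their cubes up to time $n$ is $O(\log n)$. The exponent is sharp. In matching pennies, the regrets multiplied by $n^{1/3}$ converge in law to an explicit positive functional of two planar Brownian motions. We also show that a change of normalization gives the rate $(\log n/n)^{1/2}$ in every game.

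## 1 Brief Introduction and Organization

Karmakar's thesis [1] treats iterate-dependent Markov noise in two ways. Chapter 2, which builds on Borkar [2] and appeared as [3], allows non-unique stationary distributions and proves convergence through a differential inclusion. It gives no rate. Chapter 4 gives probability estimates and sample complexity. Following [4], however, it assumes a unique stationary distribution and a solution of the Poisson equation that is Lipschitz in the iterate. We ask how fast the iterates converge when the noise is not ergodic.

A basic algorithm of game theory raises exactly this question. In the procedure of Hart and Mas-Colell [5], each player leaves his current action with probabilities proportional to his regrets. The regrets follow a stochastic approximation, and the action profile is its Markov noise. On the target set all regrets vanish, so the transition matrix is the identity and every distribution is stationary.

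Our contributions are the following.

1. We prove a finite-time bound for stochastic approximation with non-ergodic noise (Theorem 1). It comes from an exponential inequality that transfers spectral estimates from the chain with a fixed parameter to the adaptive chain (Theorem 2).
2. We show that the Hart–Mas-Colell procedure reaches an $\varepsilon$-correlated equilibrium in $O(\varepsilon^{-3}\log(1/\varepsilon))$ rounds, with a constant polynomial in the total number of actions (Theorem 3).
3. We find its limit law in matching pennies, which shows that order $\varepsilon^{-3}$ rounds are necessary (Theorem 4).

### 1.1 Related work and shortcomings

Recent central limit theorems [6], large deviation principles [7] and concentration bounds [8] for iterate-dependent noise assume ergodicity at every parameter value. The results of [9, 10] let the mixing deteriorate with time, but still need quantitative control of it. No such control is available for regret matching.

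Hart and Mas-Colell proved almost sure convergence of their procedure, and Cahn [11] extended this to a wider class of rules. Summing the block estimate in the proof in [5] gives an expected regret of order $n^{-1/10}$. We know of no better bound in the literature.

The familiar rate $n^{-1/2}$ belongs to two other procedures, also called regret matching. One computes a stationary distribution of the regret matrix in every round [5, 12]. The other uses unconditional regrets and guarantees only coarse correlated equilibrium. Theorem 4 shows that the rate $n^{-1/2}$ is false for the main procedure of [5].

We use several known ideas. Bounding exponential moments by $L^2$ operator norms is standard for a fixed chain [13], and passing from such norms to pointwise bounds is in the spirit of Davies [14]. Our main observation is that the Markov chain tree theorem [15] supplies an almost invariant measure for the pair (iterate, noise). The limit in Theorem 4 has a precedent in Tóth's true self-avoiding walk [16], where Brownian area also produces an $n^{2/3}$ scale.

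Section 2 states the assumptions and the general rate, and Section 3 proves it. Sections 4 and 5 treat regret matching. Section 6 shows that our structural assumption cannot be dropped.

## 2 Background, Problem Definition, and Assumptions

### 2.1 Definition and Notation

Let $S=S^1\times\dots\times S^N$ be finite, with $m_i=|S^i|$ and $m=\sum_i m_i$. Write $z=(z^i,z^{-i})$. A matrix indexed by $S^i$ acts on functions on $S$ through the $i$-th coordinate. The Euclidean norm is $|\cdot|$.

The assumptions involve a constant $K\ge1$ and the dimension $d$ of the iterate. In Sections 2 and 3, $C$ denotes constants bounded by a fixed polynomial in $d,m,K$.

For a positive stochastic matrix $P$ with stationary distribution $\pi$, and a function $f$, put
$$\Lambda(P,f)=\log\|e^fP\|_{L^2(\pi)\to L^2(\pi)},$$
where $e^f$ acts by multiplication. This quantity is non-decreasing in $f$, and $\Lambda(P,f+c)=\Lambda(P,f)+c$ for constants $c$. It dominates the logarithm of the Perron eigenvalue of $e^fP$, which is the risk-sensitive cost of [1, Chapter 5].

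We use the *Markov chain tree theorem* [15] in the following form. Given positive numbers $c_{jl}$, $j\ne l$, let
$$w_j=\sum_{\mathcal T}\ \prod_{(j',l)\in\mathcal T}c_{j'l},$$
where the sum is over spanning trees directed towards the root $j$. Then $\sum_{j\ne l}w_jc_{jl}=w_l\sum_{j\ne l}c_{lj}$ for every $l$.

### 2.2 Problem Definition

Consider the recursion in $\mathbb R^d$
$$\theta_{n+1}=F_n(\theta_n,Z_{n+1}),\qquad F_n(\theta,z)=\theta+a(n)h(\theta,z),\qquad n\ge1. \tag{1}$$
Let $\mathcal F_n=\sigma(\theta_t,Z_t,\ t\le n)$. Given $\mathcal F_n$, the components of $Z_n\in S$ move independently according to stochastic matrices $P^i_n(\theta_n)$ with
$$P^i_n(j,l\mid\theta)=\gamma^i_n(\theta)\,q^i_{jl}(\theta),\qquad l\ne j .$$
The case $N=1$, $\gamma\equiv1$ is the usual finite-state iterate-dependent noise. We assume the following.

**(A1)** There is an open convex set $\Theta\subset\{|\theta|\le K\}$ that almost surely contains the ball of radius $1/K$ around every $\theta_n$. On $\Theta$, each $h(\cdot,z)$ is bounded by $K$ and is $L$-Lipschitz, where $L\le K$ and $La(n)\le1/2$.

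**(A2)** On $\Theta$, the functions $q^i_{jl}$ and $\gamma^i_n$ are measurable, with $0\le q^i_{jl}\le K$ and $1/K\le\gamma^i_n\le Kn$. The entries of $P^i_n$ are $Kn$-Lipschitz.

**(A3)** If $\theta$ and $F_n(\theta,z)$ lie in $\Theta$, then
$$q^i_{jl}(F_n(\theta,z))\ge e^{-Ka(n)}q^i_{jl}(\theta)\qquad\text{for all } i,\ j\ne z^i,\ l\neq j.$$

**Remark 1.** (A3) places no restriction on exits from the occupied state, which may close completely. It holds for asynchronous schemes in which the parameters governing the exits from $j$ are updated only at $j$. It also holds when each $q^i_{jl}$ is either identically zero or has a Lipschitz logarithm.

**(A4)** $1/K\le a(1)\le1$, and $0\le 1/a(n+1)-1/a(n)\le\kappa$ for some $\kappa\le K$.

**(A5)** There is $U:\Theta\to[0,K]$ whose gradient is bounded by $K$ and is $K$-Lipschitz. There is also an index $i$ such that the following holds for all $n$ and $\theta\in\Theta$. The number $\lambda=\max_j\,(1-P^i_n(j,j\mid\theta))$ is at most $1-1/K$, and some function $v=v_{n,\theta}:S\to[-K,K]$ satisfies
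$$\langle\nabla U(\theta),h(\theta,z)\rangle\le-(\kappa+1/K)\,U(\theta)+(P^i_n(\theta)-I)v(z)\quad\text{for all }z, \tag{2}$$
$$\lambda\|v\|_\infty^2\le K\,(U(\theta)+a(n)). \tag{3}$$

**Remark 2.** Inequality (2) replaces the Poisson equation. Its last term has mean zero under every stationary distribution of the noise, so $U$ is a Lyapunov function for the differential inclusion of [2, 3]. In contrast to [1, Chapter 4], $v$ need not even be continuous in $\theta$. When $N>1$, the last term does not telescope along the trajectory, because the other components move too.

**Theorem 1 (Rate without ergodicity).** *Assume (A1)–(A5). For every $n\ge2$ and $x>0$, with probability at least $1-e^{-x}$,*
$$U(\theta_n)\le C\,a(n)(\log n+x)\qquad\text{and}\qquad\sum_{t\le n}U(\theta_t)\le C\Big(\sum_{t\le n}a(t)+x\Big).$$

**Remark 3.** Let $r$ be the distance to the target set. If the noise moves with probability $O(r^k)$ and $v=O(r)$, then (3) permits $U\asymp r^{k+2}$. The resulting rate is $(a(n)\log n)^{1/(k+2)}$. The classical square-root rate is the case $k=0$.

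## 3 Main Results

For $0<\epsilon\le1$, define the positive stochastic matrices
$$P^{i,\epsilon}_n(j,l\mid\theta)=\frac{P^i_n(j,l\mid\theta)+\epsilon\gamma^i_n(\theta)}{1+m_i\epsilon\gamma^i_n(\theta)},\qquad P_n^\epsilon=\bigotimes_iP^{i,\epsilon}_n .$$
They are used only in the analysis.

**Lemma 1.** *Under (A2) and (A3), there is a measurable $w:\Theta\times S\to[\epsilon^m,(2Km)^m]$ such that, for all $n$:*

*(i) $w(\theta,\cdot)$ is proportional to the stationary distribution of $P^\epsilon_n(\theta)$;*

*(ii) $w(\theta,z)\le e^{Kma(n)}\,w(F_n(\theta,z),z)$ whenever $F_n(\theta,z)\in\Theta$.*

*Proof.* Let $w^i_j(\theta)$ be the tree weights of the numbers $q^i_{jl}(\theta)+\epsilon$, and put $w(\theta,z)=\prod_iw^i_{z^i}(\theta)$. There are at most $m_i^{m_i}$ trees, each with $m_i-1$ edges, which gives the bounds on $w$.

The off-diagonal entries of $P^{i,\epsilon}_n(\theta)$ are a common multiple of the numbers $q^i_{jl}(\theta)+\epsilon$. Hence (i) follows from the tree theorem.

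A tree directed towards $z^i$ has no edge leaving $z^i$. So (A3) applies to every factor in $w^i_{z^i}$, and it remains true after adding $\epsilon$ to $q^i_{jl}$. This proves (ii). ∎

It matters that $w$ is not normalized. The normalizing constant involves the exits from the occupied state and can change abruptly.

**Theorem 2 (Exponential inequality).** *Assume (A1)–(A3). Let $1\le n_0<n_1$, $0<\epsilon\le n_1^{-2}$ and $\tau=\sum_{t=n_0}^{n_1-1}a(t)$. Let $f_t:\Theta\times S\to\mathbb R$ be $K$-Lipschitz in $\theta$, and suppose that*
$$\Lambda\big(P^\epsilon_t(\theta),f_t(\theta,\cdot)\big)\le0\qquad\text{for }\theta\in\Theta,\ n_0\le t<n_1.$$
*Then*
$$E\Big[\exp\sum_{t=n_0}^{n_1-1}f_t(\theta_t,Z_t)\,\Big|\,\mathcal F_{n_0}\Big]\le e^{C(\tau+\log(1/\epsilon))}. \tag{4}$$

*Proof.* We first bound an average over initial conditions. Give $\Theta\times S$ the measure $\rho(d\theta,z)=w(\theta,z)\,d\theta$. On $L^2(\rho)$ define
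$$\mathcal A_t\phi(\theta,z)=e^{f_t(\theta,z)}\sum_{z'}P^\epsilon_t(z,z'\mid\theta)\,\phi(\theta,z'),\qquad \mathcal B_t\phi(\theta,z)=\phi(F_t(\theta,z),z),$$
where $\phi=0$ outside $\Theta$.

By Lemma 1(i), $\mathcal A_t$ has norm at most one for each fixed $\theta$. Hence $\|\mathcal A_t\|\le1$.

The map $F_t(\cdot,z)$ is injective, and its inverse has Lipschitz constant at most $(1-La(t))^{-1}\le e^{2La(t)}$. Lemma 1(ii) and a change of variables give
$$\|\mathcal B_t\|^2\le e^{(Km+2Ld)a(t)}.$$
Therefore $\Phi=\mathcal A_{n_0}\mathcal B_{n_0}\cdots\mathcal A_{n_1-1}\mathcal B_{n_1-1}\mathbf 1$ satisfies
$$\int\Phi^2\,d\rho\le e^{(Km+2Ld)\tau}\rho(\Theta\times S). \tag{5}$$

We now pass to the actual initial condition. Fix $(\theta_{n_0},Z_{n_0})$, and let $\mathcal E$ be the left side of (4). Put $\eta=\epsilon/(K^2n_1)$, and take any $\xi$ with $|\xi-\theta_{n_0}|\le\eta e^{-L\tau}$.

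Fix a noise path of positive probability. Let $\theta_t$ and $\xi_t$ be the solutions of (1) along this path, started from $\theta_{n_0}$ and $\xi$. Then $|\xi_t-\theta_t|\le\eta<1/K$, so $\xi_t\in\Theta$. By (A2),
$$P^i_t(j,l\mid\theta_t)\le P^i_t(j,l\mid\xi_t)+\epsilon\gamma^i_t(\xi_t)\le e^{m_iK/n_1}P^{i,\epsilon}_t(j,l\mid\xi_t).$$
Also $f_t(\theta_t,z)\le f_t(\xi_t,z)+1/n_1$. Multiply these inequalities along the path and sum over paths. The result is
$$\mathcal E\le e^{mK+1}\,\Phi(\xi,Z_{n_0}).$$

Square this, integrate over the ball of admissible $\xi$, and use (5). The bounds on $w$ and the inequality $|S|\le2^m$ give
$$\mathcal E^2\le e^{2mK+2+(Km+2Ld)\tau}\Big(\frac{4Km}{\epsilon}\Big)^m\Big(\frac{Ke^{L\tau}}{\eta}\Big)^d .$$
Since $2\le n_1\le1/\epsilon$, this proves (4). ∎

The next lemma bounds $\Lambda$ without a spectral gap.

**Lemma 2.** *Let $P=\bigotimes_{i'}P^{i'}$ be a product of positive stochastic matrices. Fix $i$, and suppose that $\lambda=\max_j(1-P^i(j,j))\le1-\delta$ with $\delta>0$. If $u:S\to\mathbb R$ satisfies $\|u\|_\infty\le\delta/2$, then*
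$$\Lambda\big(P,\tfrac12(P^i-I)u\big)\le\lambda\|u\|_\infty^2/\delta .$$

*Proof.* Let $\pi=\bigotimes\pi^{i'}$ be the stationary distribution. For fixed $z^{-i}$, let $D$ be the diagonal matrix with entries $1+u(l,z^{-i})$, $l\in S^i$. Define
$$Q(z,z')=\big[I+(P^i-I)D\big](z^i,z'^i)\prod_{i'\ne i}P^{i'}(z^{i'},z'^{i'}).$$
We have $\pi^i(P^i-I)=0$. Summing first over $z^i$ and then over $z^{-i}$ gives $\pi Q=\pi$.

Write $Q(z,z')=P(z,z')(1+\chi(z,z'))$, and put $\lambda_z=1-P^i(z^i,z^i)$. Then
$$\chi(z,z')=\begin{cases}u(z'^i,z^{-i}),& z'^i\ne z^i,\\[2pt] -\lambda_z u(z)/(1-\lambda_z),& z'^i=z^i.\end{cases}$$
It follows that $|\chi|\le1/2$ and
$$\sum_{z'}P\chi=(P^i-I)u(z),\qquad\sum_{z'}P\chi^2\le\frac{\lambda_z}{1-\lambda_z}\|u\|_\infty^2\le\frac{\lambda\|u\|_\infty^2}{\delta}.$$
By the Cauchy–Schwarz inequality and the bound $(1+\chi)^{-1}\le1-\chi+2\chi^2$,
$$(P\phi(z))^2\le\Big(\sum_{z'}\frac{P}{1+\chi}\Big)\,Q(\phi^2)(z)\le e^{-(P^i-I)u(z)+2\lambda\|u\|_\infty^2/\delta}\,Q(\phi^2)(z).$$
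Multiply by $\pi(z)e^{(P^i-I)u(z)}$, sum over $z$, and use $\pi Q=\pi$. ∎

*Proof of Theorem 1.* Put $g=\langle\nabla U,h\rangle$ and $U_t=U(\theta_t)$. By (A4), $1/t\le Ca(t)$ and $a(t-1)\le Ca(t)$. Set
$$\epsilon=(n+1)^{-2},\qquad \delta=1/(Km),\qquad \beta=\delta/(8K^2).$$

For $t\le n$, the entries of $P^{i,\epsilon}_t$ and $P^i_t$ differ by at most $mK/t\le Ca(t)$. The diagonal entries of $P^{i,\epsilon}_t$ are at least $\min(1/K,1/m_i)\ge\delta$. Thus (2) and (3) hold for $P^{i,\epsilon}_t$ up to errors $Ca(t)$. Lemma 2 with $u=2\beta v$ gives
$$\Lambda\big(P^\epsilon_t,\ \beta[g+(\kappa+1/K)U]\big)\le\frac{4\beta^2K}{\delta}U+C_1a(t)=\frac{\beta}{2K}U+C_1a(t).$$
Hence Theorem 2 applies, with a larger $K$, to the Lipschitz functions
$$f_t=\beta\Big[g+\Big(\kappa+\frac1{2K}\Big)U\Big]-C_1a(t).$$
Use Markov's inequality and a union bound. With probability at least $1-e^{-x}$, for all $1\le n_0<n$,
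$$\sum_{t=n_0+1}^n\Big[g(\theta_t,Z_t)+\Big(\kappa+\frac1{2K}\Big)U_t\Big]\le C\Big(\sum_{t=n_0+1}^na(t)+\log n+x\Big). \tag{6}$$

On the other hand, Taylor's formula and (A4) give
$$\frac{U_t}{a(t)}-\frac{U_{t-1}}{a(t-1)}\le\kappa U_t+g(\theta_t,Z_t)+Ca(t).$$
Summing this and using (6), we obtain
$$\frac{U_n}{a(n)}+\frac1{2K}\sum_{t=n_0+1}^nU_t\le\frac{U_{n_0}}{a(n_0)}+C_2\Big(\sum_{t=n_0+1}^na(t)+\log n+x\Big). \tag{7}$$
The choice $n_0=1$ proves the second claim, because $\log n\le C\sum_{t\le n}a(t)$.

For the first claim we may assume $U_n>2KC_2a(n)$. Let $n_0$ be the last time $t<n$ with $U_t\le2KC_2a(t)$, or $n_0=1$ if there is none. Then $U_{n_0}/a(n_0)\le C$. Moreover $U_t/(2K)>C_2a(t)$ for $n_0<t\le n$, so both sums can be deleted from (7). ∎

## 4 Rate of convergence of regret matching

Consider a game with $N$ players, action sets $S^i$ of sizes $m_i\ge2$, and payoffs $u^i:S\to[-\frac12,\frac12]$. Let $Z_n$ be the profile played in round $n$, with $Z_1$ arbitrary. For $j\ne l$ in $S^i$, put
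$$G^i_{jl}(z)=\mathbf 1\{z^i=j\}\big(u^i(l,z^{-i})-u^i(z)\big),\qquad\theta_n=\frac1n\sum_{t\le n}G(Z_t).$$
A distribution $\nu$ on $S$ is a *correlated equilibrium* if every coordinate of $\sum_z\nu(z)G(z)$ is non-positive. The *regret* of player $i$ is
$$r^i_n=r^i(\theta_n),\qquad r^i(\theta)=\Big(\sum_{j\ne l}\big((\theta^i_{jl})^+\big)^2\Big)^{1/2}.$$
If every $r^i_n\le\varepsilon$, the empirical distribution of play is an $\varepsilon$-correlated equilibrium.

Fix $\mu>\max_im_i-1$ and $k\in[0,1]$. After round $n$, the players switch independently with probabilities
$$P^i_n(j,l\mid\theta_n)=\frac{(\theta^i_{n,jl})^+}{\mu\,(r^i_n+1/n)^{1-k}},\qquad l\ne j. \tag{8}$$
The case $k=1$ is the procedure of Hart and Mas-Colell [5].

**Theorem 3 (Rate in every game).** *Suppose all players follow (8). For every $i$, $n\ge2$ and $x>0$, with probability at least $1-e^{-x}$,*
$$n\,(r^i_n)^{k+2}+\sum_{t\le n}(r^i_t)^{k+2}\le C(\log n+x).$$
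*Here $C$ does not depend on the payoffs, and is polynomial in $m$, $\mu$ and $(\mu+1-\max_im_i)^{-1}$.*

*Consequently, the regrets and the distance from the empirical distribution to the set of correlated equilibria are almost surely $O\big((\log n/n)^{1/(k+2)}\big)$.*

*Proof.* The sequence $\theta_n$ satisfies (1) with $h(\theta,z)=G(z)-\theta$, $a(n)=1/(n+1)$ and $d\le m^2$. We verify the assumptions, with $K$ polynomial in the stated quantities.

- **(A1), (A4).** Take $L=\kappa=1$. The iterates lie in the convex hull of the vectors $G(z)$, where $r^i\le\sqrt{m_i-1}$. By the Cauchy–Schwarz inequality, the probability of switching is at most
$$\sqrt{m_i-1}\,(r^i)^k/\mu. \tag{9}$$
On the hull this is at most $(m_i-1)/\mu<1$. Let $\Theta$ be a neighbourhood of the hull, of inverse polynomial width, on which (9) is at most $1-1/K$.

- **(A2).** Take $q^i_{jl}=(\theta^i_{jl})^+$ and $\gamma^i_n=(r^i+1/n)^{k-1}/\mu$. These satisfy the required bounds, and their product is $2n$-Lipschitz.

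- **(A3).** If $j\ne z^i$, then $G^i_{jl}(z)=0$. So $q^i_{jl}(F_n(\theta,z))=(1-a(n))\,q^i_{jl}(\theta)$.

- **(A5).** Write $r=r^i(\theta)$ and take $U=r^{k+2}$. Its gradient is $(k+2)r^k(\theta^i)^+$, which is Lipschitz on $\Theta$. Direct substitution gives
$$\langle\nabla U,h\rangle=-(k+2)U+(P^i_n-I)v,\qquad v=\frac{(k+2)r^k}{\gamma^i_n}\,u^i .$$
This proves (2). Since $\|v\|_\infty\le2\mu(r+1/n)$, the bound (9) gives (3).

The first claim now follows from Theorem 1. Taking $x=2\log n$ and applying the Borel–Cantelli lemma gives the almost sure rate for the regrets.

Finally, the correlated equilibria form a non-empty polytope. By Hoffman's theorem [17], the distance to it is at most a game-dependent constant times the largest violation of its defining inequalities. ∎

**Remark 4.** For $k=0$ the rate is $(\log n/n)^{1/2}$. Each player updates one row of regrets and one running sum of squares per round, and never computes a stationary distribution. This guarantee is for self-play.

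## 5 Sharpness of the rate and the limit law

In matching pennies, $S^1=S^2=\{\pm1\}$ and $u^1(z)=-u^2(z)=z^1z^2/2$. In this section $k=1$ and $\mu>1$, and constants may depend on $\mu$.

**Theorem 4 (Cube-root law).** *Let $W^1,W^2$ be independent standard planar Brownian motions started at the origin. Define $\zeta$ by*
$$\int_0^\zeta\big(|W^1_s|+|W^2_s|\big)\,ds=\frac\mu8 .$$
*For the Hart–Mas-Colell procedure in matching pennies,*
$$n^{1/3}(r^1_n,r^2_n)\ \Longrightarrow\ \big(|W^1_\zeta|,|W^2_\zeta|\big).$$
*Both coordinates of the limit are almost surely positive.*

Each player has two cumulative regrets $t\,\theta^i_{t,j,-j}$, one for each action $j$. We call them his *entries*. In each round the loser's current entry rises by one and the winner's current entry falls by one. The four entries are therefore integers with sum zero.

After round $t$, a player switches with probability $y/(\mu t)$, where $y$ is the positive part of his current entry. Put $e^i_t=(t\,r^i_t)^2$, with $e^i_0=0$.

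**Lemma 3.** *There are finite stopping times $0=T_0<T_1<\cdots$ and positive integers $b_0,b_1,\dots$ with the following properties, where $b_{-2}=b_{-1}=0$. In the $p$-th turn $[T_p,T_{p+1}]$, only one player, the mover, can switch. The movers alternate. The mover's $e$ goes from $b_{p-2}^2$ to $b_p^2$, while the opponent's stays at $b_{p-1}^2$. Moreover,*
$$T_{p+1}-T_p=b_{p-2}+b_{p-1}+2b_p. \tag{10}$$

*Proof.* We show by induction that, at time $T_p$:

- the mover is losing, with current entry $0$ and other entry $b_{p-2}$;
- the opponent's non-current entry is $b_{p-1}$.

This holds at time $0$ if we put $Z_0=Z_1$.

Neither player can switch at $T_p$, so the mover's losing entry is at least $1$ afterwards. His winning entry falls by one each time he plays the winning action. Once it is non-positive after such a play, he cannot switch again. This happens in finite time, since during a sojourn at the losing action the exit probability tends to $1/\mu$. Let $b_p$ be the final value of the losing entry.

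The entries sum to zero. Hence the opponent's current entry stays negative after $T_p$ until the mover's winning entry reaches $-b_p-b_{p-1}$. Call that time $T_{p+1}$. The induction hypothesis then holds with the roles exchanged.

The mover has played the losing action $b_p$ times and the winning action $b_{p-2}+b_p+b_{p-1}$ times, which gives (10). ∎

**Lemma 4.** *Let $p\ge1$, and write $T=T_p$, $b=b_{p-2}$ and $A=b+\sqrt T$. Let $e_t$ refer to the mover. Conditionally on $\mathcal F_T$,*
$$E[b_p^2-b^2]=2\mu T+O(A),\qquad \operatorname{Var}(b_p^2)=4\mu Tb^2+O(T^2+A^3),$$
$$E\max_{T\le t\le T_{p+1}}|e_t-b^2|^4=O(T^2A^4).$$

*Proof.* Note that $b\le T$ and $\sqrt T\le A\le2T$. Let $T'$ be the first time after $T$ at which the mover is winning with a non-positive current entry. Then $D=T'-T=b_p+\max(b,1)$, and $e_t$ is constant on $[T',T_{p+1}]$.

We first bound the moments of $D$. Each value of each entry is used for at most one switching decision. We may therefore attach independent uniform variables to these values and use them to make the decisions.

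Exits from the winning action have probability at most $b/T$. So the number of sojourns at the losing action is at most $J=1+\mathrm{Bin}(b,b/T)$. For every $\ell\ge1$ we have $\|J\|_\ell\le C_\ell A^2/T$.

When the losing entry equals $y\ge A$, the exit probability is at least $y/(\mu(2T+y))\ge A/(4\mu T)$. Thus $b_p$ is at most $A+1$ plus a sum of $J$ independent geometric variables of mean $4\mu T/A$, independent of $J$. Minkowski's inequality gives
$$\|D\|_\ell\le C_\ell A. \tag{11}$$

Next let $\sigma_t=1$ when the mover wins and $\sigma_t=-1$ when he loses. Let $y_t$ be the positive part of his current entry. For $T<t\le T'$,
$$e_t-e_{t-1}=-2\sigma_ty_t+O(1),\qquad E[\sigma_{t+1}-\sigma_t\mid\mathcal F_t]=-\frac{2\sigma_ty_t}{\mu t}.$$
Hence
$$M_t=\sum_{T<s\le t\wedge T'}\big[-2\sigma_sy_s-\mu s(\sigma_{s+1}-\sigma_s)\big]$$
is a martingale for $(\mathcal F_{t+1})$. Its increments are $O(T+D)$, with conditional variances $4\mu sy_s-4y_s^2$.

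Since $\sigma_{T+1}=-1$, summation by parts gives
$$e_t-b^2=\mu T(\sigma_{t+1}+1)+M_t+O(D),\qquad T<t\le T'. \tag{12}$$
The non-zero values of $y_s$ are $1,\dots,b_p$ at the losing action and $b-1,\dots,1$ at the winning action. Therefore
$$\langle M\rangle_{T'}=2\mu T(b^2+b_p^2)+O(TD+D^3). \tag{13}$$

By (11) and (13), $\|M_{T'}\|_2=O(\sqrt T A)$. Take $t=T'$ in (12), where $\sigma_{T'+1}=1$. Taking expectations gives the formula for the mean. Substituting this mean in (13) gives the formula for the variance.

The last estimate follows from (11)–(13) and Burkholder's inequality [18],
$$E\max_t M_t^4\le C\big(E\langle M\rangle_{T'}^2+E\max_t|M_t-M_{t-1}|^4\big).\qquad∎$$

*Proof of Theorem 4.* We change the clock. Define
$$s_p=\frac\mu2\sum_{p'<p}T_{p'},\qquad p_n(s)=\max\{p:s_p\le n^{4/3}s\},\qquad Y^i_n(s)=n^{-4/3}e^i_{T_{p_n(s)}}.$$
Each $p_n(s)$ is a stopping time for $(\mathcal F_{T_p})$, and $Y_n(0)\to0$.

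*Step 1: localization.* Fix $R,\bar s>0$. Call $p\ge1$ *good* if $s_p\le\bar sn^{4/3}$ and $b_{p'}\le Rn^{2/3}$ for all $p'<p$. This event belongs to $\mathcal F_{T_p}$. For good $p$, (10) gives
$$T_p^2\le8Rn^{2/3}(T_p+2s_p/\mu),$$
so $p\le T_p=O(n)$.

Put $A_p=b_{p-2}+\sqrt{T_p}$. Over the good indices,
$$\max A_p=O(n^{2/3}),\qquad\sum T_p=O(n^{4/3}),\qquad\sum A_p=O(n^{7/6}). \tag{14}$$
The last bound uses (10) and the Cauchy–Schwarz inequality. Lemma 4 now gives
$$E\sum_{p\text{ good}}\ \max_{T_p\le t\le T_{p+1}}\big|n^{-4/3}(e^i_t-e^i_{T_p})\big|^4=O(n^{-1/3}). \tag{15}$$

*Step 2: the diffusion limit.* We work up to time $\bar s$, and until a coordinate of $Y_n$ exceeds $R^2$. Let $\sum^i$ denote summation over the turns $1\le p<p_n(s)$ in which $i$ is the mover.

The movers alternate and $T_p$ increases, so $\mu\sum^iT_p=n^{4/3}s+O(n)$. By Lemma 4 and (14), the compensator of $Y^i_n$ is
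$$n^{-4/3}\sum\nolimits^i\big(2\mu T_p+O(A_p)\big)=2s+o(1).$$
The predictable quadratic variation of its martingale part is
$$n^{-8/3}\sum\nolimits^i4\mu T_p\,b_{p-2}^2+o(1)=4\int_0^sY^i_n(s')\,ds'+o(1).$$
For the last equality, note that $e^i=b_{p-2}^2$ at both $T_{p-1}$ and $T_p$. Replacing $T_{p-1}$ by $T_p$ in the sum costs only $O(n^{7/3})$.

The cross variation is zero, since only one coordinate changes in each turn. All errors are uniform in $s$. The jumps of the compensators and of the quadratic variations are $O(n^{-1/3})$. The largest jump of $Y_n$ tends to zero in $L^2$, by (15).

These are the hypotheses of the diffusion approximation theorem [19, Chapter 7, Theorem 4.1]. It states that localized convergence of the compensators and quadratic variations, with vanishing jumps, implies weak convergence whenever the limiting martingale problem is well posed. Here the limit solves
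$$dY^i=2\,ds+2\sqrt{(Y^i)^+}\,dB^i,\qquad Y^i(0)=0,$$
with independent Brownian motions $B^1,B^2$. This system is well posed. Its solution is a pair of independent squared Bessel processes of dimension two. Thus
$$Y_n\Longrightarrow\big(|W^1|^2,|W^2|^2\big). \tag{16}$$

*Step 3: return to real time.* Let $p$ be good. Shifting the index of $b$ by one or two in $\sum_{p'<p}T_{p'}b_{p'}$ changes the sum by $O(n^{5/3})$. Hence (10) gives
$$T_p^2=4\sum_{p'<p}T_{p'}(b_{p'-2}+b_{p'-1})+O(n^{5/3}).$$
By (16), the localization can be removed by letting $R\to\infty$. So, locally uniformly in probability,
$$\frac{T_{p_n(s)}^2}{n^2}=\frac8\mu\int_0^s\Big(\sqrt{Y^1_n}+\sqrt{Y^2_n}\Big)\,ds'+o(1).$$
The limit of the right side is continuous, strictly increasing and unbounded. Therefore $\zeta_n=\inf\{s:T_{p_n(s)}>n\}$ converges to $\zeta$, jointly with (16).

By (15), the difference between $n^{2/3}(r^i_n)^2=n^{-4/3}e^i_n$ and $Y^i_n(\zeta_n)$ tends to zero in probability. This proves the convergence. The limit is positive because $\zeta>0$ and planar Brownian motion never returns to the origin. ∎

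**Corollary 1.** *In matching pennies, $\sum_{t\le n}E(r^i_t)^3$ is of exact order $\log n$. The distance from the empirical distribution to the unique correlated equilibrium is of exact order $n^{-1/3}$ in probability.*

*Proof.* Theorem 4 gives $\liminf_n nE(r^i_n)^3>0$. Theorem 3 gives the matching upper bound on the sum.

The four coordinates of $\theta_n$ are the successive differences of the empirical frequencies around the cycle of four profiles. They sum to zero. Hence the only correlated equilibrium is the uniform distribution, and the distance to it is comparable to $r^1_n+r^2_n$. ∎

## 6 Discussion on the assumptions: (A3) cannot be dropped

The cube-root rate does not follow from the Lyapunov condition alone. Take $N=1$, $S=\{1,0,-1\}$, $\theta=(x,y)$ and $a(n)=1/(n+1)$. Let
$$h(\theta,z)=\big(\mathbf 1\{z=0\}-x,\ z-y\big),\qquad Z_1=1,\qquad\theta_1=(0,1).$$
Let the only moves be $1\to0$, $0\to-1$ and $-1\to1$, with probabilities $y^+/4$, $x^+/4$ and $(-y)^+/4$. Then (A1), (A2) and (A4) hold on $\Theta=(-2,2)^2$.

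Take $U=(x^+)^3+|y|^3$. For each $\theta$, at least one of the three moves has probability zero. So we can choose $v=O(x^++|y|)$ to increase by $12x^+$ along $0\to-1$, and by $12|y|$ along whichever other move is possible. This gives $\langle\nabla U,h\rangle\le-3U+(P-I)v$ and $\lambda\|v\|_\infty^2=O(U)$. Thus (A5) holds.

**Lemma 5.** *In this example, $P(x_n\le n^{-1/4-\varepsilon})\to0$ for every $\varepsilon\in(0,1/4)$. In particular, the conclusion of Theorem 1 fails.*

*Proof.* Put $(X_t,Y_t)=t\theta_t$ and $B=\lceil n^{1/2+\varepsilon}\rceil$. During a sojourn at $1$, $0$ or $-1$, the quantity $Y$, $X$ or $-Y$ respectively rises by one per step. Up to time $n$, the exit probability is at least the positive part of this quantity divided by $4n$.

With probability at least $1-ne^{-cn^{2\varepsilon}}$, no sojourn up to time $n$ contains $B$ steps at which this quantity is positive. A sojourn at $\pm1$ is entered with $\pm Y\le0$. On this event, therefore, $|Y|\le B$ and every sojourn lasts at most $2B$ steps. So the chain leaves $0$ at least $cn^{1/2-\varepsilon}$ times during $[n/2,n]$.

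Each value of $X$ is used for only one exit decision. During $[n/2,n]$, the expected number of exits from $0$ made while $X\le n^{3/4-\varepsilon}$ is therefore at most $n^{1/2-2\varepsilon}$. Markov's inequality gives $P(X_n\le n^{3/4-\varepsilon})\to0$. ∎

Here (A3) fails because the exit from state $1$ closes while the chain is at $-1$.

## 7 Conclusion

We proved convergence rates for a class of stochastic approximations whose Markov noise is not ergodic, by replacing mixing with an almost invariant measure built from spanning trees. This identifies $1/3$ as the worst-case convergence exponent of the Hart–Mas-Colell procedure.

Some questions remain open. The logarithm in the summed bound of Theorem 3 is necessary for $k=1$, but we do not know whether it can be removed from the bound in probability on $r^i_n$ in every game. We proved sharpness only for $k=1$. Theorem 1 also assumes finitely many noise states, one time scale and no external control, so rates in the full framework of [1, Chapter 2] are still to be found.
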